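# The Mixing Logarithm Is Necessary: Exact Minimax Rates for Policy Gradient under Markovian Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy gradient (PG) guarantees of Xiong, Xu, Liang and Zhang (2020) contain powers of the horizon $H=1/(1-\gamma)$ and of a mixing window that grows logarithmically with the running time. This paper shows that, at the optimal polynomial rate, either factor can be removed but not both. With $N$ samples and mixing time $\tau$, the governing quantity is
$$W_N=\min\{H,\ \tau\log N\}.$$
We determine three minimax rates up to absolute constants, in a sampling model that contains their algorithms. The mean squared error of estimating a policy gradient is $\Theta(\tau W_N/N)$. For unbiased estimators it is $\Theta(\tau H/N)$, however fast the chain mixes. The smallest attainable expected squared gradient norm is $\Theta(W_N(\tau/N)^{2/3})$. Thus, when $\gamma$ is close to one, finding an $\epsilon$-stationary policy costs an unavoidable factor $\log^{3/2}(1/\epsilon)$ on top of $\epsilon^{-3}$. The lower bounds allow arbitrary actions and unlimited reuse of data.

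## 1 Introduction

PG methods improve a parameterized policy using states drawn from a Markov chain. Xiong et al. (2020) analyzed PG with AMSGrad and SGD updates, assuming bounded Lipschitz scores and uniform geometric mixing. After $T$ iterations, their bound on the squared gradient norm is $\mathcal O(\log^2T/\sqrt T)$, with constants polynomial in $H$. The logarithms enter through the time $\tau^*$ that the chain needs to mix to the accuracy of the stepsize. They also argue that a biased gradient estimator is more efficient than an unbiased one, because a logarithm is a small price for a better dependence on $H$.

This raises two questions about how far their results can be improved. Can the horizon and the logarithm both be eliminated? How much can bias gain over the best unbiased estimator?

There is good reason to expect a positive answer to the first question. Under these assumptions the normalized value of a policy can be estimated with mean squared error $\mathcal O(\tau/N)$, and its gradient has norm $\mathcal O(\sqrt\tau)$. Neither bound involves $H$ or a logarithm. *We show that the answer is nevertheless negative: the window $\tau^*\asymp\tau\log N$, capped at $H$, is the true statistical horizon of policy gradient.*

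### 1.1 Our Contribution

The main contribution is a family of lower bounds that contain the logarithm, together with upper bounds that lose no further logarithm.

| Task | Minimax rate | When $H\ge\tau\log N$ |
|---|---|---|
| Gradient estimation (Theorem 1) | $\tau W_N/N$ | $\tau^2\log N/N$ |
| Unbiased gradient estimation (Theorem 2) | $\tau H/N$ | $\tau H/N$ |
| Squared gradient norm (Theorems 3 and 4) | $W_N(\tau/N)^{2/3}$ | $\tau^{5/3}\log N/N^{2/3}$ |

Geometric mixing still permits a function of the last $W\asymp\tau\log N$ actions to shift the mean reward by a polynomially small amount $\delta$. If that function is a majority vote, the value moves by $\delta$ but the gradient moves by $\delta\sqrt W$. Two difficulties arise in turning this observation into the theorems.

(1) The long memory survives only on rare trajectories, and the learner must be unable to recognize them, even with side rollouts.

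(2) A signal of size $\delta$ cannot by itself sustain a long optimization run. We build a bounded objective in which the learner must decode $(N/\tau)^{1/3}$ such signals in sequence before reaching any near-stationary point, including minima and saddles.

### 1.2 Related Work

**Convergence analysis of PG:** Zhang et al. (2020) introduced the unbiased rollout estimator EstQ used by Xiong et al. (2020). Yuan et al. (2022) give a general $\widetilde{\mathcal O}(\epsilon^{-4})$ analysis of vanilla PG. Variance reduction lowers the number of trajectories to $\mathcal O(\epsilon^{-3})$ (Shen et al., 2019; Xu et al., 2020; Paczolay et al., 2024). Baxter and Bartlett (2001) related the bias–variance tradeoff of PG to mixing, and Ganesh et al. (2024) obtain mixing-based guarantees up to logarithmic factors. Our upper bounds use these familiar ingredients and the SARAH/SPIDER recursion (Nguyen et al., 2017; Fang et al., 2018), analyzed as in Wang et al. (2019).

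**Lower bounds for PG:** The closest work is Paczolay et al. (2024), who prove an $\Omega(\epsilon^{-3})$ bound in a black-box feedback model. Their 2026 version notes that this does not establish a bound for observed MDP trajectories. Cesani et al. (2026) prove an $\Omega(\epsilon^{-2})$ bound for the suboptimality gap, and Ziemann et al. (2022) bound gradient estimation errors in linear control. These results do not address the mixing logarithm.

**Lower bounds in optimization and statistics:** Our construction builds on the chain functions of Carmon et al. (2020) and Arjevani et al. (2023). Related uses of weak dense signals and of gates depending on all later blocks appear in Peng et al. (2026) and Chen et al. (2026). The rate $\log N/N$ has a classical analogue in estimating analytic spectral densities (Efromovich, 1998). Hu and Wager (2023) exploit hidden, geometrically fading memory in off-policy evaluation. Randomly renaming states is a standard device (e.g., Foster et al., 2022). The masking in Appendix D is the noise-flooding idea from cryptography.

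## 2 Preliminary

### 2.1 Markov Decision Process

An MDP $(\mathcal S,\mathcal A,P,R,\gamma,\zeta)$ has a countable state space, a finite action space, rewards $R(s,a)\in[0,1]$ and initial law $\zeta$. The policies $\pi_\theta$, $\theta\in\mathbb R^d$, have scores $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$. We use the normalized objective
$$J(\theta)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t).$$
Following Xiong et al. (2020), we work with the restart kernel $\hat P=\gamma P+(1-\gamma)\zeta$ of Konda (2002). Under $\pi_\theta$ it gives a state chain $\hat P_\theta$, whose stationary law $\mu_\theta$ has mean reward $J(\theta)$.

### 2.2 Sampling Model

An algorithm may be randomized. It knows $\gamma$, $d$, $\mathcal A$ and the mixing bound $\tau$ defined below, but not $P$, $R$ or $\zeta$. It grows a forest of observed states. One **sample** is one of the following:

- a new root $s\sim\zeta$;
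- for a node $s$ and an action $a$ of its choice, the reward $R(s,a)$ and a child $s'\sim P(\cdot|s,a)$.

A **policy call** at $\theta$ returns $\pi_\theta$ and $\psi_\theta$ on all of $\mathcal S\times\mathcal A$. It costs no samples.

The algorithm has **limited branching** if, for every $k$, each node has at most $(k+1)^2$ descendants within $k$ generations, itself included. This covers a single trajectory and any collection of independent trajectories. It also covers PG-AMSGrad and PG-SGD of Xiong et al. (2020), which attach one rollout to each state of a main trajectory. Unless an expectation is specified, budgets must hold whatever answers the algorithm receives.

### 2.3 Notations

The letters $c,C,N_0$ denote positive absolute constants, and $c,C$ may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{L^r}$ for the $L^r$ norm.

For odd $W$, let $\mathrm{maj}_W(\mu)$ be the expected majority of $W$ independent signs with mean $\mu$. Counting ties among $W-1$ signs gives
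$$\mathrm{maj}_W'(\mu)=c_W(1-\mu^2)^{(W-1)/2},\qquad c_W=W2^{1-W}\binom{W-1}{(W-1)/2}\asymp\sqrt W. \tag{1}$$

## 3 Minimax Estimation of the Policy Gradient

### 3.1 Gradient Estimator

The following estimator attains our upper bounds.

> **Algorithm 1: one episode at $\theta$, with parameters $t_0,w$**
> 1. Draw $G$ with $\Pr(G=k)=(1-\gamma)\gamma^k$, $k\ge0$. Set $\ell_0=\min\{G,t_0\}$.
> 2. Starting from $\zeta$, follow $\pi_\theta$ for $\ell_0$ steps of $P$ and then $w$ steps of $\hat P$.
> 3. Let $Y$ be the mean of the last $w$ rewards and $\Psi$ the sum of all $\ell=\ell_0+w$ scores.
> 4. Let $Y'$ be the mean reward of an independent $w$-step trajectory of $\hat P_\theta$ from $\zeta$.
> 5. Return $\hat g=(Y-Y')\Psi$.

We take $t_0=\tau\lceil\log_2N\rceil$, or $t_0=\infty$ for unbiased estimation. In both cases $w=\min\{\lceil H\rceil,t_0\}$. Write $F(\theta)=\mathbb EY$.

### 3.2 Technical Assumptions

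**Assumption 1.** For all $s,a$, the probability $\pi_\theta(a|s)$ is positive, $\|\psi_\theta(s,a)\|\le1$, and $\psi_\theta(s,a)$ is $1$-Lipschitz in $\theta$.

**Assumption 2.** For all $\theta,s,s'$, we have $\|\hat P_\theta^{\tau}(s,\cdot)-\hat P_\theta^{\tau}(s',\cdot)\|_{TV}\le1/2$.

Assumption 1 is the policy assumption of Xiong et al. (2020) with unit constants. Assumption 2 implies their mixing bound $\sigma\rho^t$ with $\sigma=2$ and $\rho=2^{-1/\tau}$. Conversely, their bound implies Assumption 2 once $\sigma\rho^\tau\le1/4$.

Restarts make Assumption 2 automatic for $\tau\ge H$. Throughout, $\tau$ is an integer with $8\le\tau\le H$. An **instance** is an MDP together with a policy class satisfying both assumptions.

### 3.3 Minimax Rates

Let $J_t(\theta)$ be the expected reward at time $t$ of the chain $\hat P_\theta$ started from $\zeta$.

**Lemma 1.** *The function $J$ is differentiable with $\|\nabla J\|\le4\sqrt\tau$. Moreover, with $j=\lfloor(t+1)/\tau\rfloor$,*
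$$\|\nabla J_t-\nabla J\|\le C\sqrt\tau\,(j+1)2^{-j}.$$

**Lemma 2.** *Algorithm 1 satisfies $\mathbb E\hat g=\nabla F(\theta)$ and $\mathbb E\|\hat g\|^2\le C\tau$. For any $\theta,\theta'$, one episode also yields an estimator $\hat d$ with*
$$\mathbb E\hat d=\nabla F(\theta')-\nabla F(\theta),\qquad \mathbb E\|\hat d\|^2\le\bar L^2\|\theta'-\theta\|^2,\qquad \bar L=C\sqrt{\tau w}.$$

The lower bounds in this section use one known policy class, the **logistic policy**
$$\pi_\theta(a|s)=\frac1{1+e^{-a\theta}},\qquad a\in\{\pm1\},\quad\theta\in\mathbb R.$$

**Theorem 1 (Rate of gradient estimation).** *Let $N\ge\max\{\tau^{12},N_0\}$.*

*(a) There is an estimator using at most $N$ samples and no branching whose mean squared error for $\nabla J(\theta)$ is at most $C\tau W_N/N$, for every instance and every $\theta$.*

*(b) For every estimator using at most $N$ samples with limited branching, there is an instance with the logistic policy on which its mean squared error for $J'(0)$ is at least $c\tau W_N/N$.*

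A simulator that can be branched at will removes at most a $\log\log N$ factor.

**Proposition 1 (Unrestricted branching).** *Without the branching restriction, Theorem 1(b) holds with $W_N$ replaced by $\min\{H,\tau\log N/\log\log N\}$.*

### 3.4 Implication on Biased and Unbiased Estimators

**Theorem 2 (Rate of unbiased estimation).** *Let $N\ge7H$. Consider estimators that are unbiased on every instance and use at most $N$ samples in expectation, with arbitrary branching. Their minimax mean squared error lies between $c\tau H/N$ and $C\tau H/N$. The lower bound already holds for the logistic policy at $\theta=0$.*

Where both theorems apply, allowing bias improves the minimax error by a factor of order
$$\max\Big\{1,\ \frac{H}{\tau\log N}\Big\}.$$
This quantifies, for gradient estimation, the advantage of bias advocated by Xiong et al. (2020). The advantage is unbounded for rapidly mixing chains as $\gamma\to1$. It is only a constant when mixing comes from the restarts alone.

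## 4 Minimax Convergence to a Stationary Point

### 4.1 Recursive Policy Gradient

> **Algorithm 2**
> 1. Set $n=\lceil(N/\tau)^{1/3}(\tau/w)^{1/2}\rceil$, $N_e=\lfloor N/(10w)\rfloor$, $T=n\lfloor N_e/(2n^2)\rfloor$ and $\theta_0=0$.
> 2. Draw all burn-in lengths in advance. If their sum exceeds $5wN_e$, return $\theta_0$.
> 3. For $t=0,\dots,T-1$:
>    - If $n$ divides $t$, let $v_t$ be the mean of $n^2$ copies of $\hat g$ at $\theta_t$.
>    - Otherwise, let $v_t$ be $v_{t-1}$ plus the mean of $n$ copies of $\hat d$ for $(\theta_{t-1},\theta_t)$.
>    - Set $\theta_{t+1}=\theta_t+v_t/(2\bar L)$.
> 4. Return $\theta_{out}$ drawn uniformly from $\theta_0,\dots,\theta_{T-1}$.

### 4.2 Matching Upper and Lower Bounds

**Theorem 3 (Upper bound).** *Let $N\ge\max\{\tau^{12},N_0\}$. Algorithm 2 uses at most $N$ samples, at most $N$ policy calls and no branching. On every instance,*
$$\mathbb E\|\nabla J(\theta_{out})\|^2\le CW_N(\tau/N)^{2/3}.$$

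**Theorem 4 (Lower bound).** *Let $N\ge\max\{\tau^{12},N_0\}$. Consider any algorithm with limited branching that uses at most $N$ samples and $\exp(N^{1/25})$ policy calls. There is an instance with finite $\mathcal S$ and $d\le N^{2/5}$ such that, with probability at least $1/2$, every parameter $\theta$ that the algorithm calls or outputs satisfies*
$$\|\nabla J(\theta)\|^2\ge cW_N(\tau/N)^{2/3}.$$

Theorem 4 covers the best iterate, so it applies to the criterion of Xiong et al. (2020) with any optimizer in place of AMSGrad. For $\epsilon$ below a sufficiently small inverse polynomial in $\tau$, the number of samples needed for $\mathbb E\|\nabla J\|^2\le\epsilon^2$ is
$$\Theta\!\left(\frac{\tau\,\min\{H,\ \tau\log(1/\epsilon)\}^{3/2}}{\epsilon^3}\right).$$
For fixed $\gamma$ the logarithm eventually saturates. A guarantee at the rate $N^{-2/3}$ that is uniform in $\gamma$ must contain one full power of $\log N$, and one power suffices.

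## 5 Conclusion

Under uniform geometric mixing, $\min\{H,\tau\log N\}$ determines the minimax rates of both policy gradient estimation and stationarity. Unbiased estimators pay the full horizon $H$.

These are minimax statements, and the hard MDP depends on $N$. We have not optimized the condition $N\ge\tau^{12}$. Two questions remain open. One is whether the $\log\log N$ loss in Proposition 1 is real. The other is whether Theorem 4 survives unrestricted branching or unlimited policy calls.

# Supplementary Materials

## A Proofs of Lemmas 1 and 2

Write $\psi_t$ and $R_t$ for the score and reward at time $t$. By Assumption 2, $j$ steps of $\hat P_\theta$ contract total variation by a factor $2^{-\lfloor j/\tau\rfloor}$.

**Proof of Lemma 1.** We have $\nabla J_t=\sum_{i\le t}\mathbb E[\psi_iR_t]$. Cut $\{0,\dots,t\}$, starting from its end, into blocks $k=0,\dots,j-1$ of length $\tau$ and a shorter initial block $k=j$. Block $k<j$ contributes $\mathbb E\,h_k(s_{t+1-(k+1)\tau})$, where
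$$h_k(s)=\mathbb E\big[(\psi_0+\dots+\psi_{\tau-1})R_{(k+1)\tau-1}\mid s_0=s\big].$$
The score sum has mean zero and $L^2$ norm at most $\sqrt\tau$. For $k\ge1$, the conditional mean of the reward given $s_\tau$ oscillates by at most $2^{1-k}$. Hence $\|h_k\|\le2^{1-k}\sqrt\tau$ for all $k\ge0$. The initial block obeys the same bound with $k=j$.

The law of $s_{t+1-(k+1)\tau}$ is within $2^{k+1-j}$ of $\mu_\theta$. Therefore
$$\Big\|\nabla J_t-\sum_{k\ge0}\mathbb E_{\mu_\theta}h_k\Big\|\le C\sqrt\tau\,(j+1)2^{-j}$$
uniformly in $\theta$. Since $J_t\to J$, the series equals $\nabla J$, and its norm is at most $4\sqrt\tau$. ∎

**Proof of Lemma 2.** We use the following inequality of Pinelis (1994). A sum of $k$ martingale differences in a Hilbert space, each of norm at most $1$, has norm at least $x$ with probability at most $2e^{-x^2/(2k)}$.

Condition on $\ell_0$. In the restart phase, the expected reward $j$ steps ahead is within $2^{-\lfloor j/\tau\rfloor}$ of $J(\theta)$. Observe the Doob martingale of $wY$ every $\tau$ steps of this phase. It starts within $2\tau$ of $wJ(\theta)$ and has $\lceil w/\tau\rceil$ increments, each at most $C\tau$. The same holds for $Y'$. Since $w\ge\tau$,
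$$\|Y-Y'\|_{L^4}\le C\sqrt{\tau/w},\qquad \|\Psi\|_{L^{12}}\le C\sqrt\ell. \tag{2}$$
Either $w=t_0$ and $\ell_0\le w$, or $w\ge H$ and $\Pr(\ell_0\ge jw)\le e^{-j}$. Thus $\ell/w$ has a uniformly exponential tail, and (2) gives $\mathbb E\|\hat g\|^2\le C\tau$. The likelihood-ratio identity and the independence of $Y'$ give $\mathbb E\hat g=\nabla F$.

Next let $\Delta=\theta'-\theta$, and suppose first that $\|\Delta\|\le c/\sqrt w$. Run an episode at $\theta$. On its first trajectory, let $\Psi'$ be the score sum at $\theta'$ and let $\varrho=\prod_t\pi_{\theta'}(a_t|s_t)/\pi_\theta(a_t|s_t)$. Then
$$\hat d=(Y-Y')(\varrho\Psi'-\Psi)$$
has the required mean. Assumption 1 gives
$$\|\Psi'-\Psi\|\le\ell\|\Delta\|,\qquad|\log\varrho-\langle\Psi,\Delta\rangle|\le\ell\|\Delta\|^2/2.$$
Given $\ell$, Hoeffding's lemma then yields $\|\varrho\|_{L^{12}}\le e^{C\ell\|\Delta\|^2}$. Write $\varrho\Psi'-\Psi=\varrho(\Psi'-\Psi)+(\varrho-1)\Psi$ and use $|\varrho-1|\le(1+\varrho)|\log\varrho|$. Hölder's inequality gives
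$$\|\varrho\Psi'-\Psi\|_{L^4}\le C\ell\|\Delta\|e^{C\ell\|\Delta\|^2}.$$
Combining this with (2) and averaging over $\ell$ gives $\mathbb E\|\hat d\|^2\le C\tau w\|\Delta\|^2$ when $c$ is small enough.

For general $\Delta$, divide the segment into $k$ equal pieces of length at most $c/\sqrt w$. Apply the estimator to a uniformly random piece and multiply by $k$. This has the required mean and the same second moment bound. ∎

## B Proofs of the Upper Bounds

The state at the end of the burn-in has law $\zeta\hat P_\theta^{t_0}$, or $\mu_\theta$ if $t_0=\infty$. So $F=J$ when $t_0=\infty$. Otherwise $F$ is an average of functions $J_t$ with $t\ge t_0$, and Lemma 1 gives
$$\|\nabla F-\nabla J\|^2\le C\tau\log^2N/N^2. \tag{3}$$

An episode uses at most $\ell_0+5w$ samples, where $\mathbb E\ell_0\le w$ and $\mathrm{Var}\,\ell_0\le w^2$. Let $N_e=\lfloor N/(10w)\rfloor$. By Chebyshev's inequality, the burn-in lengths of at most $N_e$ episodes sum to more than $5wN_e$ with probability at most $1/(16N_e)$. Returning $0$ on this event enforces the budget $N$. By Lemma 1, it adds at most $\tau/N_e\le C\tau w/N$ to either risk. We may therefore ignore this event below.

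**Proof of Theorem 1(a).** Average $N_e$ copies of $\hat g$. Apply Lemma 2 and (3), noting that $w\asymp W_N$. ∎

**Proof of the upper bound in Theorem 2.** Take $t_0=\infty$ and average $\lfloor N/(6w)\rfloor\ge1$ copies of $\hat g$, with no budget check. The result is unbiased, uses at most $N$ samples in expectation, and has variance at most $C\tau H/N$. ∎

**Proof of Theorem 3.** Each epoch of $n$ iterations uses at most $2n^2$ episodes, and each episode needs at most two policy calls. Hence the budgets hold. For large $N_0$ we also have $n\asymp(N/\tau)^{1/3}(\tau/w)^{1/2}$ and $T\ge N_e/(4n)$.

By Lemma 2, $\nabla F$ is $\bar L$-Lipschitz. With $\alpha=1/(2\bar L)$ and $e_t=v_t-\nabla F(\theta_t)$, this gives
$$F(\theta_{t+1})\ge F(\theta_t)+\tfrac\alpha2\|\nabla F(\theta_t)\|^2+\tfrac\alpha4\|v_t\|^2-\tfrac\alpha2\|e_t\|^2.$$
Within an epoch, $e_t$ is a martingale. Its initial second moment is at most $C\tau/n^2$, and step $t$ adds at most $\mathbb E\|v_{t-1}\|^2/(4n)$. Consequently
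$$\sum_{t<T}\mathbb E\|e_t\|^2\le\frac{C\tau T}{n^2}+\frac14\sum_{t<T}\mathbb E\|v_t\|^2.$$
Summing the ascent inequality and using $0\le F\le1$, we obtain
$$\mathbb E\|\nabla F(\theta_{out})\|^2\le\frac{4\bar L}T+\frac{C\tau}{n^2}\le Cw(\tau/N)^{2/3}.$$
Together with (3), this proves the theorem. ∎

## C Proof of Theorem 1(b)

### C.1 Supporting Lemmas

All our hard instances have policies that ignore the state. Their states consist of a visible part and a hidden part in a finite set $\mathcal X$. Call an algorithm **blind** if it does not see the hidden parts.

**Lemma 3.** *Add to the state a tag in $\{1,\dots,K\}$, redrawn uniformly at every sample. Rename the pairs (tag, hidden part) by a uniformly random permutation. This preserves $J$ and Assumption 2.*

*Averaged over the permutation, the run of an algorithm using at most $N$ samples is within total variation $N^2/K$ of the run of a blind algorithm on the original MDP. The blind algorithm depends only on the given algorithm, $K$ and $\mathcal X$.*

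*Proof.* The first claim is immediate. With probability at least $1-N^2/(2K)$, all tags are distinct. On this event the names form a uniform sample without replacement, independent of the underlying transition randomness. Such a sample can be coupled to independent uniform names with failure probability at most $N^2/(2K)$. The blind algorithm generates those names itself. ∎

Since $K$ is arbitrary, it suffices to bound the success probability of blind algorithms. A failure probability that holds on average over instances holds for at least one instance.

**The window MDP.** Put $p=4/\tau$. Fix an integer $W\le H$, functions $r:\mathcal A\to[-1,1]$ and $f:\mathcal A^W\to[-1,1]$, and $\delta\ge0$ such that
$$\eta:=\delta(1-p)^{-W}\le(2W+1)^{-2}. \tag{4}$$
The visible state is $\beta\in\{-1,0,1\}$. The hidden state is a list of at most $W$ actions. Initially $\beta=0$ and the list is empty. The reward is $1/2+(\beta+r(a))/4$. A transition under action $a$ has three stages.

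1. Append $a$ to the list and keep the last $W$ entries.
2. With probability $p$, **erase** the list.
3. Independently, with probability $p$, make a **draw**: replace $\beta$ by a random sign. Its mean is $\eta f(\text{list})$ if the list has length $W$, and $0$ otherwise.

**Lemma 4.** *For state-independent policies, the window MDP has the following properties.*

*(a) Assumption 2 holds.*

*(b) For some $q\in[1/4,1]$ depending only on $\gamma,\tau,W$,*
$$J(\theta)=\tfrac12+\tfrac14\mathbb E\,r(a_1)+\tfrac{q\delta}4\,\mathbb E f(a_1,\dots,a_W),\qquad a_i\overset{iid}\sim\pi_\theta.$$

*(c) Fix the policy class and a blind algorithm with limited branching and at most $N$ samples. The law $\mathbb P_\delta$ of its history satisfies $\mathrm{KL}(\mathbb P_\delta\|\mathbb P_0)\le C\delta^2N/\tau$.*

*Proof.* (a) Couple two copies using the same actions and coins. They agree after a restart, or after an erasure followed by a draw. Splitting the $\tau$ steps into halves bounds the probability of disagreement by $2(1-p)^{\lfloor\tau/2\rfloor}\le2e^{-7/4}<1/2$.

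(b) Consider the stationary restart chain. The latest transition that was a restart or a draw is a draw with probability
$$q_1=\frac{\gamma p}{1-\gamma+\gamma p}\ge\max\Big\{\frac34,\ 1-\frac{\tau}{3H}\Big\}. \tag{5}$$
At that draw, the list is full with probability $\gamma^{W-1}(1-p)^W$, independently of the actions. Take $q=q_1\gamma^{W-1}$ and note that $\gamma^{W-1}\ge1/e$.

(c) Include in the history the algorithm's random seed, the draw indicators and all values of $\beta$. Under $\mathbb P_0$, every draw produces a fair sign.

Consider a draw under $\mathbb P_\delta$. If the new node has depth less than $W$, its sign is fair. Otherwise let $I$ be the last $W$ edges on its path. The history determines the actions on $I$. Hence the conditional mean of the sign has absolute value at most
$$\eta\Pr(\text{no erasure on }I\mid\text{history}).$$

The erasure coins on $I$ affect only signs within $2W$ generations below the top of $I$. By limited branching there are at most $(2W+1)^2$ such signs. Given all erasure coins, each contributes a factor in $[(1-\eta)/2,(1+\eta)/2]$ to the likelihood of the history. No other factor depends on the coins on $I$. Changing those coins therefore changes the likelihood by a factor of at most
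$$\Big(\frac{1+\eta}{1-\eta}\Big)^{(2W+1)^2}\le e^3.$$

By Bayes' rule, the posterior probability of no erasure on $I$ is at most $e^3(1-p)^W$. The conditional mean of the sign is thus at most $e^3\delta$ in absolute value. A sign of mean $x$ has divergence at most $x^2$ from a fair sign, and the expected number of draws is at most $pN$. The chain rule completes the proof. ∎

**Choice of window.** From now on, $W$ is the largest odd integer not exceeding $\min\{H,\tau+\tau\log N/100\}$. For $N\ge\max\{\tau^{12},N_0\}$,
$$W\ge cW_N,\qquad(2W+1)^2(1-p)^{-W}\le CN^{1/6+0.08}\log^2N\le N^{1/4}, \tag{6}$$
where we used $(1-p)^{-1}\le e^{2p}$. So (4) holds whenever $\delta\le N^{-1/4}$.

### C.2 Proof of Theorem 1(b)

Use the logistic policy, $r=0$ and the majority function $f$. Compare $\delta=0$ with $\delta=c\sqrt{\tau/N}\le N^{-1/4}$. By (1) and Lemma 4(b), the two values of $J'(0)$ differ by
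$$q\delta c_W/8\ge c\sqrt{\tau W_N/N}.$$
Take the constant in $\delta$ small and $K$ large. Lemmas 3 and 4(c), with Pinsker's inequality, then bound the total variation between the two output laws by $1/2$. Under one of the hypotheses, the error is at least half the gap with probability at least $1/4$. ∎

## D Proofs of Proposition 1 and the Lower Bound in Theorem 2

Unrestricted branching could reveal erasures. We therefore replace them by additive noise.

**Step 1: Constructing the MDP.** Use the logistic policy. Fix an odd $L\le H/\tau$, put $M=8L(L+1)$, and choose $\delta>0$ with
$$4\delta(L+1)M^L\le1. \tag{7}$$
The visible state is $(\beta,S)\in\{-1,0,1\}\times\mathbb Z$. The hidden state consists of integers $x_{j,k}$ with $|x_{j,k}|\le2M^j$. Here $1\le j\le L$, and $k\in\{0,\dots,L\}$ is read modulo $L+1$. All components start at zero. The reward is $1/2+\beta/4$.

There are two hypotheses $v\in\{0,1\}$, and we set $x_{0,k}=v\mathbf 1\{k=0\}$. Each action is added to $S$. Then, with probability $p=4/\tau$, a draw takes place as follows.

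1. Set $\varepsilon=1$ if $S>0$ and $\varepsilon=0$ if $S<0$, breaking ties by a fair coin. Reset $S$ to $0$.
2. Simultaneously replace each $x_{j,k}$ by $x_{j-1,k-\varepsilon}$ plus an independent uniform integer in $[-M^j,M^j]$.
3. Replace $\beta$ by a random sign with mean $\delta\sum_k\mathrm{sgn}(k-L/2)\,x_{L,k}$.

By (7), this mean lies in $[-1/2,1/2]$.

At a draw from two different states, the laws of each new cell differ by at most $2/M$ in total variation. The new states can thus be coupled with failure probability at most $2L(L+1)/M=1/4$. Since $(1-p)^\tau\le e^{-4}$, Assumption 2 holds.

**Step 2: Bounding the information.** By linearity, $x_{L,k}$ is the sum of two terms. The first is centered noise that does not depend on $v$. The second equals $v$ if at least $L$ draws have occurred since the root and the last $L$ bits $\varepsilon$ sum to $k$, and is zero otherwise.

Include the noise variables, draw indicators, tie coins and signs in the history. The conditional mean of each new sign then differs between the hypotheses by at most $\delta$, so each draw contributes divergence at most $2\delta^2$. For any blind algorithm, with any branching,
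$$\mathrm{KL}\le8\delta^2\,\mathbb E[\text{number of samples}]/\tau. \tag{8}$$

**Step 3: Computing the gradient.** For $v=0$ we have $J\equiv1/2$. Now let $v=1$, and call restarts and draws *events*. In the stationary restart chain, the gaps between events are independent geometric variables with parameter $1-\gamma+\gamma p\le5/\tau$. Independently of the gaps, each event is a draw with probability $q_1$. Therefore
$$J(\theta)=\tfrac12+\tfrac\delta4\,q_1^L\,\mathrm{maj}_L\big(\mathbb E_\theta\,\mathrm{sgn}(S)\big),$$
where $S$ is the sum of the actions in one gap.

The score at $\theta=0$ is $a/2$, so the inner expectation has derivative $\mathbb E_0|S|/2\ge c\sqrt\tau$ there. By (5), $q_1^L\ge2/3$. Hence
$$\Delta:=J'(0)\ge c\delta\sqrt{\tau L}. \tag{9}$$

**Proof of Proposition 1.** Take $\delta=c\sqrt{\tau/N}$. Let $L$ be the largest odd integer not exceeding $\min\{H/\tau,\log N/(10\log\log N)\}$. Then $M^L\le N^{1/5}$, so (7) holds. Repeat the test of Appendix C.2 using (8) and (9). ∎

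**Proof of the lower bound in Theorem 2.** Let $L$ be the largest odd integer not exceeding $H/\tau$. Take $\delta$ small enough for (7) and for $16\delta^2N/\tau\le1/4$. Let $p_0,p_1$ be the densities of the estimator's output $X$ under the two hypotheses, each averaged over the renaming. Put $h^2=\int(\sqrt{p_1}-\sqrt{p_0})^2$.

Stopping after $N'$ samples changes each output law by at most $N/N'$ in total variation. By Lemma 3, the stopped algorithm is within $N'^2/K$ of a blind one, which uses at most $N+N'^3/K$ samples in expectation. The squared Hellinger distance is at most the KL divergence and at most twice the total variation. Taking $N'$ and then $K$ large, (8) and the triangle inequality give
$$h^2\le16\delta^2N/\tau\le1/4.$$

Suppose the mean squared error is at most $V$ on every instance. Unbiasedness and Cauchy–Schwarz give
$$\Delta^2=\Big(\int X(\sqrt{p_1}-\sqrt{p_0})(\sqrt{p_1}+\sqrt{p_0})\Big)^2\le2h^2(2V+\Delta^2).$$
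By (9), $V\ge\Delta^2/(8h^2)\ge c\tau^2L/N\ge c\tau H/N$. ∎

## E Proof of Theorem 4

Let $W$ be as in (6). Let $m$ be the largest odd integer not exceeding $N^{1/20}$, and let $n=\lceil C_1(N/\tau)^{1/3}\rceil$. The absolute constant $C_1\ge1$ is chosen in Step 4, and $N_0$ is chosen last. No other constant depends on $C_1$. We have
$$n\ge N^{11/36},\qquad m^2W\le n. \tag{10}$$

We use a rescaled parameter $x=(y_1,\dots,y_n,b,z)$, with $y_k\in\mathbb R^m$, $b\in\mathbb R^{2m}$ and $z\in\mathbb R$. Its dimension is at most $N^{2/5}$.

The objective will be an affine function of $B+U$. Policy calls reveal $B$, but $B$ is flat in the next undiscovered block. The missing slope comes from $U$, which must be learned from the window MDP. The coordinate $z$ selects a block, and $b$ carries a copy of that block's features.

### E.1 Supporting Lemmas

All functions below have Lipschitz gradients. Hessian bounds are understood almost everywhere.

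**Secrets.** Draw independently and uniformly
$$\phi_k\in\{\tfrac\pi4,\tfrac{3\pi}4,\tfrac{5\pi}4,\tfrac{7\pi}4\}^m,\qquad\kappa_k\in\{0,\tfrac\pi2,\pi,\tfrac{3\pi}2\}^m,\qquad1\le k\le n.$$
Applying trigonometric functions coordinatewise, define unit vectors in $\mathbb R^{2m}$ by
$$v_k=\frac{\big(\cos(\phi_k-\kappa_k),\ \sin(\phi_k-\kappa_k)\big)}{\sqrt m},\qquad
\omega_k=\frac{\big(\cos(\sqrt m\,y_k-\kappa_k),\ \sin(\sqrt m\,y_k-\kappa_k)\big)}{\sqrt m}.$$
The entries of $\sqrt{2m}\,v_k$ are signs. The vectors $v_k$ and $\phi_k$ are independent, and together they determine $\kappa_k$. Put
$$u_k=\langle v_k,\omega_k\rangle=\frac1m\sum_i\cos(\sqrt m\,y_{k,i}-\phi_{k,i}),\qquad g_k=\frac1m\sum_i\sin^2(\sqrt m\,y_{k,i}-\phi_{k,i}).$$
Then $\|\nabla u_k\|=\sqrt{g_k}$ and $\|\nabla g_k\|\le2\sqrt{g_k}$. Both Hessians have norm at most $2$. The first two derivatives of $\omega_k$ have norms at most $1$ and $\sqrt m$.

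**Links.** Let $\tilde g_k=g_k-2g_k^2$ if $g_k\le1/4$, and $\tilde g_k=1/8$ otherwise. Fix a smooth odd nondecreasing function $\chi$ with $|\chi|\le1/4$ that is the identity on $[-1/8,1/8]$ and constant on $[1/4,\infty)$. Define
$$\xi_k=\chi(u_k/\tilde g_k).$$
Call block $k$ **finished** if $|\xi_k|\ge1/8$.

**Lemma 5.** *The function $\xi_k$ extends to all of $\mathbb R^m$ with $\|\nabla\xi_k\|\le C\sqrt m$ and $\|\nabla^2\xi_k\|\le Cm$. If block $k$ is unfinished, then $\|\nabla\xi_k\|\ge1/2$.*

*Proof.* Drop the index. Since $m$ is odd and $1-|\cos t|\le\sin^2t$, we have $|u|\ge1/m-g$. If $g<1/(2m)$, then $|u|>g\ge\tilde g$. So $\xi$ is locally constant there and extends across $g=0$. It is also locally constant where $|u/\tilde g|>1/4$.

On the remaining set, put $s=u/\tilde g$. There $|s|\le1/4$, $g\ge1/(2m)$ and $g/8\le\tilde g\le g$. Differentiating $s\tilde g=u$ gives
$$\nabla s=(\nabla u-s\nabla\tilde g)/\tilde g,\qquad\|\nabla\tilde g\|\le2\sqrt g.$$
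Hence $1/(2\sqrt g)\le\|\nabla s\|\le C/\sqrt g$. A second differentiation gives $\|\nabla^2s\|\le C/g$. Finally, $\xi=s$ near an unfinished point. ∎

**Gates.** Fix a smooth odd nondecreasing function $\Gamma$ that is $0$ on $[-1/16,1/16]$ and $1$ on $[1/8,\infty)$. Put $\Gamma_k=\Gamma(\xi_k)$ and $\Gamma_0=1$. Define
$$\alpha_k=(2^8|u_k|-1)_+^2+(3-8g_k)_+^2,\qquad e_k=\Big(1-\sum_{j\ge k}\alpha_j\Big)_+^2,$$
$$h_k=\Gamma_{k-1}^2e_k,\qquad b^*=\sum_{k=1}^nh_k\omega_k.$$
Since $\|\nabla\alpha_j\|^2\le C\alpha_j$ and the blocks are disjoint, the gradient and Hessian of $e_k$ are bounded by absolute constants. Moreover,
$$\alpha_k<1\quad\Longrightarrow\quad\xi_k=8u_k,\quad|\xi_k|<1/16,\quad\Gamma_k=0. \tag{11}$$
It follows that at most one $h_k$ is nonzero at any point, and $\|b^*\|\le1$.

**The function $B$.** For $\ell\ge2$, define a smoothed triangle wave by
$$T_\ell(0)=0,\qquad T_\ell'(t)=(-1)^{\lfloor t/\ell\rfloor}\min\{1,\mathrm{dist}(t,\ell\mathbb Z)\}.$$
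Let $D\ge40$ be an absolute integer, fixed in Step 3. Put
$$A=80D+34,\qquad\ell_b=16\sqrt W,\qquad\ell_z=8nD,\qquad z_k=(k-1)D.$$
Define
$$Z=T_{\ell_z}(z-z_1)+\sum_{k=1}^n\Gamma_k^2\big[T_{\ell_z}(z-z_{k+1})-T_{\ell_z}(z-z_k)\big],$$
$$B=\sum_{k=1}^n\big[A\Gamma_k+(\Gamma_{k-1}^2-h_k)\xi_k\big]+40\sum_{i=1}^{2m}T_{\ell_b}(b_i-b_i^*)+40Z. \tag{12}$$

**Lemma 6.** *We have $|B|\le Cn$, $\|\nabla B\|\le C\sqrt{nm}$ and $\|\nabla^2B\|\le Cm^{3/2}$.*

*Proof.* The value bound follows from $|T_\ell|\le\ell$, $|T_\ell'|\le1$ and (10). We bound the derivatives term by term.

The sum $\sum_k(A\Gamma_k+\Gamma_{k-1}^2\xi_k)$ couples only adjacent blocks. By Lemma 5, its gradient and Hessian are at most $C\sqrt{nm}$ and $Cm$.

The sums $\sum_kh_k\xi_k$ and $b^*$ have at most one active term. Their first two derivatives are at most $C\sqrt m$ and $Cm$. The second sum in (12) therefore has gradient at most $Cm$ and Hessian at most $Cm^{3/2}$.

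Each bracket in $Z$ is at most $D$ in absolute value. The absolute first derivatives of the brackets sum to at most $2$, because $T_{\ell_z}'$ has variation at most $2$ on an interval of length $nD$. At most two brackets have a nonzero second derivative. So $Z$ has gradient at most $C\sqrt{nm}$ and Hessian at most $Cm$. ∎

### E.2 Proof of Theorem 4

**Step 1: Constructing the policy.** Fix a smooth $1$-periodic function $\Lambda$ with $|\Lambda|\le1/2$, $|\Lambda'|\le2$ and $\Lambda(t)=t$ on $[-1/4,1/4]$. By Lemma 6, choose an absolute $\lambda>0$ with $\lambda|B|/n\le1/2$. An action consists of three independent parts.

- A sign $a^0$ with mean $\lambda B(x)/n$.
- A uniform index $i\in\{1,\dots,2m\}$ and a sign $a^b$ with conditional mean $\Lambda(b_i/\ell_b)$.
- The integer $a^z=\lfloor o+\mathsf L\rfloor$, clipped to $[-\ell_z,\ell_z]$. Here $\mathsf L$ is standard logistic and $o=\ell_z\Lambda(z/\ell_z)/\sqrt W$.

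Let $\mathsf s$ be the sigmoid. An interior value $j$ of $a^z$ has probability $(1-e^{-1})\,\mathsf s(o-j)\,\mathsf s(j+1-o)$, and the probability of each end value is a single sigmoid. These log-probabilities have first and second derivatives in $o$ bounded by $1$.

Together with Lemma 6 and (10), this shows that $\log\pi$ has gradient at most $C/\sqrt W$ and Hessian at most $C/W$ in $x$. We set
$$x=c_0\sqrt W\,\theta.$$
Assumption 1 then holds for a small absolute $c_0$.

**Step 2: Constructing the reward.** The mean $\mathsf m(o)$ of $a^z$ has derivative $\sum_{-\ell_z<j\le\ell_z}\mathsf s'(o-j)\in[1/5,2]$ on the range of $o$. The variance of $a^z$ is at most $\mathbb E(|\mathsf L|+1)^2\le8$.

Given $W$ actions, let $\hat k\le n$ be the first index for which $\mathsf m(z_{\hat k}/\sqrt W)$ is closest to the average of the $a_t^z$. Let $f$ be the majority of the signs $\sqrt{2m}\,v_{\hat k,i_t}a_t^b$, $t\le W$. Write $\nu_k(z)=\Pr(\hat k=k)$. By Chebyshev's inequality,
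$$\mathrm{dist}(z-z_k,\ell_z\mathbb Z)\le1\quad\Longrightarrow\quad1-\nu_k(z)\le\varepsilon_D:=\frac{8}{(D/10-2)^2}. \tag{13}$$

Put $\bar b=\ell_b\Lambda(b/\ell_b)$, coordinatewise, and define
$$U_k(b)=\frac{8\ell_b\sqrt{2m}}{c_W}\,\mathrm{maj}_W\!\Big(\frac{\langle v_k,\bar b\rangle}{\ell_b\sqrt{2m}}\Big),\qquad U=\sum_k\nu_k(z)U_k(b).$$
Then $U=(8\ell_b\sqrt{2m}/c_W)\,\mathbb Ef$. Use the window MDP with $r(a)=a^0$ and
$$\delta=\frac{8\lambda\ell_b\sqrt{2m}}{q\,c_W\,n}\le\frac{C\sqrt m}n\le N^{-1/4}.$$
Condition (4) holds by (6). Lemma 4 gives Assumption 2 and
$$J=\frac12+\frac\lambda{4n}(B+U). \tag{14}$$

By (1), $\|\nabla U_k\|\le16$ and $|U_k|\le8\|\bar b\|$. The $z$-scores of the $W$ variables $a^z_t$ are independent, centered and bounded by $2/\sqrt W$, so their sum has $L^2$ norm at most $2$. Therefore
$$\|\nabla_bU\|\le16,\qquad|\partial_zU|\le16\|\bar b\|. \tag{15}$$

**Step 3: Excluding stationary points.** We claim that $\|\nabla(B+U)\|\ge c$ whenever some block is unfinished. We may assume $\|\nabla(B+U)\|\le1$.

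By (12) and (15), the vector $(T_{\ell_b}'(b_i-b_i^*))_i$ has norm at most $17/40$. Thus $b$ is within Euclidean distance $1/2$ of $b^*+\ell_b\mathbb Z^{2m}$. In particular, $\|\bar b\|\le2$ and $\Lambda'(b_i/\ell_b)=1$ for every $i$. Now (1) and (15) give
$$\|\nabla U_j-8v_j\|\le8/m\ \text{ for all }j,\qquad|\partial_zU|\le32. \tag{16}$$

Let $k$ be the first unfinished block. Move $y_k$ at unit speed in the direction of $\nabla\xi_k$. Move $b$ with the resulting velocity of $b^*$, and keep all other coordinates fixed. A dot denotes the derivative along this motion.

The second sum in (12) has zero derivative. Lemma 5 gives $\dot\xi_k\ge1/2$, and hence $\dot\Gamma_k\ge0$. For $j<k$ we have $\Gamma_j^2=1$ and, by (11), $h_j=0$ throughout the motion. Consequently $h_k=e_k$ and
$$\dot B\ge\frac d{dt}\big[(1-h_k)\xi_k\big]+\big(A-\tfrac12-80D\big)\dot\Gamma_k. \tag{17}$$
Here $\frac12$ accounts for term $k+1$ of the first sum in (12), and $80D$ accounts for $40Z$.

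*Case 1: $h_k>0$.* By (11), we have $\Gamma_j=0$ nearby for all $j\ge k$. Along the motion,
$$\xi_k=8u_k,\qquad b^*=h_k\omega_k,\qquad Z=T_{\ell_z}(z-z_k).$$
In particular $\|\dot b\|\le\|\nabla e_k\|+1\le C_2$, where $C_2$ does not depend on $D$.

The $z$-derivative and (16) give $|T_{\ell_z}'(z-z_k)|\le33/40$. So (13) applies, and
$$\|\nabla_bU-8v_k\|\le16\varepsilon_D+8/m.$$
Since $8\langle v_k,\dot b\rangle=\frac d{dt}(h_k\xi_k)$, inequality (17) yields
$$\dot B+\dot U\ge\dot\xi_k-C_2(16\varepsilon_D+8/m)\ge1/4,$$
once $D$ and $N_0$ are large enough. The speed of the motion is at most $1+C_2$, which proves the claim in this case.

*Case 2: $h_k=0$.* Since $h_k\ge0$, its derivative vanishes. Thus $\dot b=2\Gamma_k\dot\Gamma_ke_{k+1}\omega_{k+1}$, or $\dot b=0$ if $k=n$. In either case $\|\dot b\|\le2\dot\Gamma_k$. By (15) and (17),
$$\dot B+\dot U\ge\tfrac12+\big(A-\tfrac12-80D-32\big)\dot\Gamma_k\ge\tfrac12+\dot\Gamma_k.$$
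The speed is at most $1+2\dot\Gamma_k$, so $\|\nabla(B+U)\|\ge1/2$.

This proves the claim. By (14) and $x=c_0\sqrt W\theta$, every parameter with an unfinished block satisfies
$$\|\nabla_\theta J\|^2\ge cW/n^2. \tag{18}$$

**Step 4: Bounding the progress of the algorithm.** Call block $k$ **generic** if $|u_k|<2^{-8}$ and $g_k>3/8$. A generic block has $\alpha_k=0$ and is unfinished. For fixed $y_k$, the summands of $u_k$ are independent with mean $0$, and those of $g_k$ are independent with mean $1/2$. By Hoeffding's inequality, the block is non-generic with probability at most
$$\epsilon_m=3\exp(-2^{-17}m)$$
over the choice of $\phi_k$.

Define the **level** of a point as its largest non-generic index, or $0$ if there is none. Every point of level below $n$ satisfies (18).

By Lemma 3, consider a blind algorithm. Count its output as one more policy call, so that it makes at most $Q=\exp(N^{1/25})+1$ calls. For large $N_0$ we have $Q\epsilon_m\le e^{-cm}$.

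For $0\le k<n$, obtain $B^{(k)}$ from $B$ by setting $\alpha_j$, $\Gamma_j$ and $\xi_j$ to zero for all $j>k$. This function depends only on $\phi_1,\dots,\phi_k$ and $\kappa_1,\dots,\kappa_{k+1}$. It obeys the same value bound as $B$. It also equals $B$ near every point of level at most $k$, because $e_{k+1}=1$ there and the coefficient of $\xi_{k+1}$ vanishes.

The *$k$-th truncated run* uses the same random coins as the real run but answers policy calls using $B^{(k)}$. The two runs coincide up to and including the submission of the first call of level above $k$. Define the following events.

- $E_k$: some call in the $k$-th truncated run has block $k+1$ non-generic.
- $F_k$: some call in that run has a block $j\ge k+2$ non-generic.
- $E$: for every $k<n$, the real run makes a call of level above $k$, and the first such call has level exactly $k+1$.

Then $E\subseteq\bigcap_kE_k$. If the real run reaches level $n$, then $E$ or some $F_k$ occurs.

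Let $\mathbb P_\delta$ now include the randomness of the secrets. Let $\mathbb P_0$ use the same policy class, with $\delta=0$ in the MDP.

Under $\mathbb P_\delta$, the $k$-th truncated run is determined by the coins, $v_1,\dots,v_n$ and $\phi_1,\dots,\phi_{k+1}$. These are independent of $\phi_j$ for $j\ge k+2$. Therefore
$$\mathbb P_\delta\Big(\bigcup_kF_k\Big)\le n^2Q\epsilon_m\le1/8.$$

Under $\mathbb P_0$, the MDP does not use the secrets. The $k$-th truncated run and the events $E_0,\dots,E_{k-1}$ are determined by the coins, all $\kappa_j$, and $\phi_1,\dots,\phi_k$. Given these, $E_k$ has probability at most $Q\epsilon_m$. Hence
$$\mathbb P_0(E)\le(Q\epsilon_m)^n\le e^{-cmn}.$$

The event $E$ depends only on the secrets and the real history. Applying Lemma 4(c) for each value of the secrets bounds the divergence between their joint laws:
$$\mathrm{KL}(\mathbb P_\delta\|\mathbb P_0)\le\frac{CmN}{\tau n^2}\le\frac{Cmn}{C_1^3}.$$
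Data processing gives $\mathbb P_\delta(E)\log(1/\mathbb P_0(E))\le\mathrm{KL}(\mathbb P_\delta\|\mathbb P_0)+\log2$. Thus $\mathbb P_\delta(E)\le1/8$ for large $C_1$ and $N_0$.

The blind algorithm therefore reaches level $n$ with probability at most $1/4$. Take $K=4N^2$ in Lemma 3. The original algorithm then reaches level $n$ with probability at most $1/2$, on average over the secrets and the renaming. Fix a choice of both for which this bound holds.

On that instance, with probability at least $1/2$, every call and the output satisfy (18). Since $W\ge cW_N$ and $n\le2C_1(N/\tau)^{1/3}$, the theorem follows. ∎
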